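# Macro Policy Effects in C-DMGs over DMGs: Tight Bounds on the Number of Counterfactual Worlds for Contractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferreira and Assaad showed that the do-calculus applies to hard macro interventions in cluster graphs over directed mixed graphs (C-DMGs over DMGs), whatever the sizes of the clusters. Without feedback, results on hard interventions carry over to policies, which set the treatment as a function of other variables. We measure how far this extension fails under feedback, for real-valued models and policies with smooth contractive mechanisms and additive Gaussian noise. The *order* of a policy effect is the least $k$ such that the joint laws of $k$ parallel hard interventions determine it. Order one means that experiments suffice. Let $w$ be the minimum cut between the treatment cluster and the inputs of the policy, with cluster sizes as capacities. We prove that the order is at most $w+1$ in every C-DMG. It is at least $w$ if the children of the treatment are pairwise confounded and the outcome is downstream of the treatment. If, after the policy, confounding stays within clusters and every cycle between clusters meets the treatment, we give an exact max-flow formula. Every positive integer occurs as the order on one three-cluster graph whose hard effect is just a conditional distribution. For general graphs with $N$ variables, approximating the order within $N^{1/2-\delta}$ is NP-hard for every $\delta>0$.

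## 1 Introduction

Causal identification asks when the result of an action can be computed from available distributions. For acyclic models and hard interventions, which fix variables at constants, the do-calculus answers this question [Pearl, 2009]. Systems with feedback call for cyclic models. Forré and Mooij [2020] introduced input/output structural causal models (ioSCMs), whose graphs are directed mixed graphs (DMGs), and gave a do-calculus for them based on $\sigma$-separation.

When the graph over individual variables is unknown, one can group the variables into clusters [Anand et al., 2023; Ferreira and Assaad, 2025a]. Ferreira and Assaad [2025b] did this for cyclic models. They proved that the rules of the do-calculus are sound on the resulting C-DMGs over DMGs, and that a rule which fails on the cluster graph fails on some compatible DMG. Neither statement depends on the cluster sizes.

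Many actions are not hard interventions. A dosing protocol, for instance, sets several drugs as a function of several biomarkers, which in turn respond to the drugs. In acyclic models the effect of such a policy is a weighted average of hard effects [Pearl, 2009; Tian, 2008; Correa and Bareinboim, 2020]. It is therefore natural to try to extend the size-free theory of C-DMGs over DMGs to policies. We show that this is impossible. A policy effect can depend on the joint behavior of one unit in several counterfactual worlds, and the cluster sizes govern how many.

Bongers et al. [2021] distinguish interventional from counterfactual equivalence of cyclic models. Saha et al. [2025] use a contraction condition to make shift-scale interventions well defined, and Dadgostari and Nazemi [2026] identify mechanism changes in linear equilibrium models. The closest earlier ideas come from econometrics. Hoderlein and Mammen [2007] showed that the marginal laws of a scalar response determine its local average slopes, and Kono [2025] exploited the freedom that remains for vector responses. That contrast underlies the step from one world to two below. We know of no earlier bound on the number of worlds that a policy effect requires.

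Our results concern real-valued models and policies with smooth contractive mechanisms and additive Gaussian noise. We make three contributions.

- We prove that $w+1$ worlds always suffice, where $w$ is the minimum cut between the treatment and the policy inputs. We also introduce a subgraph, the $n$-braid, whose presence makes $n$ worlds necessary. With $n-1$ worlds, even the sign of the effect on a mean is undetermined.
- We match the bounds within one when the children of the treatment are pairwise confounded and the outcome is downstream. We match them exactly when, after the policy, confounding stays within clusters and every cycle between clusters meets the treatment.
- We prove that, without the condition on cycles, the number of worlds is NP-hard to approximate within $N^{1/2-\delta}$.

Section 2 defines policies and their order. Section 3 presents the results, and Section 4 discusses their limitations. The proofs are in the appendix.

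## 2 Preliminaries

Paths and cycles are directed and repeat no vertex. A single vertex counts as a path. Lipschitz constants refer to the supremum norm.

**Definition 1 (Stable ioSCM).** A *stable ioSCM* on a finite set $\mathbb V$ of real variables consists of equations
$$V:=f_V(\mathbb V\setminus\{V\},\mathbb L)+\varepsilon_V,\qquad V\in\mathbb V .$$
The latent variables in $\mathbb L$ and the noises $\varepsilon_V$ are mutually independent, and each $\varepsilon_V$ is centered Gaussian with positive variance. Each $f_V$ is measurable and smooth in its observed arguments. For some $\gamma<1$, every $f_V$ satisfies $\sum_U|\partial_Uf_V|\le\gamma$ everywhere. The DMG of the model has $U\to V$ if $f_V$ reads $U$, and $U\leftrightarrow V$ if $f_U$ and $f_V$ read a common latent variable.

By Banach's theorem, every subset of the equations has a unique solution given the other variables. A stable model is thus an ioSCM without input variables, and it has a positive density. The solution under $do(\mathbb A=a)$ is smooth and $1$-Lipschitz in $a$, and its coordinates outside $\mathbb A$ are $\gamma$-Lipschitz.

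**Definition 2 (C-DMG and maximal DMG; Ferreira and Assaad, 2025b).** A C-DMG $\mathcal G^c$ is a mixed graph, possibly with cycles and self-loops, on the blocks of a partition of $\mathbb V$. The blocks are called *clusters*. Its *maximal DMG* joins distinct variables $U\in C$ and $V\in C'$ by $U\to V$ if $C\to C'$, and by $U\leftrightarrow V$ if $C\leftrightarrow C'$. A model is *compatible* with $\mathcal G^c$ if its DMG is a subgraph of the maximal DMG.

As usual in identification theory, a mechanism may thus ignore some of its permitted arguments. We fix a treatment cluster $C_{\mathbb X}$ with variables $\mathbb X$, a union of clusters $\mathbb Z$ disjoint from $\mathbb X$, and a nonempty union of outcome clusters $\mathbb Y$.

**Definition 3 (Macro policy effect).** A *policy* replaces the equations of $\mathbb X$ by $\mathbb X:=\pi(\mathbb Z)+\varepsilon'$. Here $\pi$ is smooth with Lipschitz constant below $1$, and $\varepsilon'$ consists of fresh independent centered Gaussians with positive variances. This turns a stable model $\mathcal M$ into a stable model $\mathcal M^\pi$. The *macro policy effect* is the law of $\mathbb Y$ in $\mathcal M^\pi$.

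The *post-policy C-DMG* is obtained by deleting all edges with an arrowhead at $C_{\mathbb X}$, then adding an edge into $C_{\mathbb X}$ from each cluster of $\mathbb Z$. We write $\mathcal H$ for its maximal DMG.

**Definition 4 (Order).** A *$k$-world law* is the joint law of the $k$ solutions obtained from one draw of the latent variables and noises, under $k$ hard interventions. The interventions may act on arbitrary sets of variables, including the empty set. Two models are *$k$-world equivalent* if all their $k$-world laws agree. The *order* is the least $k\ge1$ such that any two $k$-world equivalent compatible stable models have the same effect for every policy.

The one-world laws are the observational and interventional distributions. If the order exceeds one, no sound extension of the do-calculus can rewrite the policy effect in terms of these distributions. In particular, the effect is not identifiable from observational data.

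For sets of variables $\mathbb A,\mathbb B$, let $\nu(\mathbb A,\mathbb B)$ be the largest number of vertex-disjoint paths from $\mathbb A$ to $\mathbb B$ in $\mathcal H$. For unions of clusters, this is a minimum cut in the post-policy C-DMG with cluster sizes as vertex capacities (Property 1). The *width* is
$$w=\nu(\mathbb X,\mathbb Z).$$

## 3 The Order of Macro Policy Effects in C-DMGs over DMGs

We first bound the order from above, then from below. We then describe a class of graphs on which the bounds meet, and show that the general problem is hard.

### 3.1 Upper bounds

The post-policy equilibrium is the limit of an infinite alternation between the policy and the system. It is not evident that finitely many worlds determine it.

A *district* is a connected component of $\mathcal H\setminus\mathbb X$ under bidirected edges. For a district $\mathbb D$, let $Pa(\mathbb D)$ be its parents in $\mathcal H$ outside $\mathbb D$. Put
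$$n(\mathbb D)=\min\big\{\nu(\mathbb D,Pa(\mathbb D))+1,\ \ \nu(\mathbb D,Pa(\mathbb D)\cup\mathbb Y)\big\}$$
if $\mathcal H$ has a path from $\mathbb D$ to $\mathbb Y$, and $n(\mathbb D)=0$ otherwise.

**Theorem 1 (Upper bounds).** The following hold in every C-DMG.

1. The order is at most $w+1$. More precisely, if two compatible stable models are $k$-world equivalent and $\pi$ is $\gamma$-Lipschitz with $\gamma<1$, their post-policy laws are within total variation distance
$$(1-\gamma)^{-w}\sum_{j\ge k}\binom wj\gamma^j .$$
2. The order is at most $\max\{1,\max_{\mathbb D}n(\mathbb D)\}$.

The first part uses only worlds that intervene on $C_{\mathbb X}$. Its proof writes the effect as an expected Jacobian determinant, in the manner of the Kac–Rice formula [Azaïs and Wschebor, 2009]. A minor of size $j$ can be read from $j+1$ nearby worlds, and minors larger than $w$ vanish.

### 3.2 Lower bounds

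The smallest obstruction already shows the mechanism.

**Example 1.** Let $\theta$ be a uniform latent angle and $s\in\{+1,-1\}$. Let $X:=\varepsilon_X$ and
$$W_1:=\tfrac14(X\cos\theta-s\sin\theta)+\varepsilon_1,\qquad W_2:=\tfrac14(X\sin\theta+s\cos\theta)+\varepsilon_2 .$$
Under $do(X=x)$, the vector $W-\varepsilon$ is uniform on the circle of radius $\sqrt{1+x^2}/4$ for both values of $s$. No experiment reveals $s$. Under the policy $X:=\lambda W_1+\varepsilon'$ with $0<\lambda<1$, however,
$$\mathbb E[W_2]=-\frac{s\lambda}{4}\,\mathbb E\!\left[\frac{\sin^2\theta}{4-\lambda\cos\theta}\right].$$

The sign $s$ is the determinant of an orthogonal matrix applied to $(X,1)$. In dimension $n$, the images of $n-1$ vectors cannot reveal such a determinant, but $n-1$ feedback loops can. The following subgraph carries this construction.

**Definition 5 (Braid).** For $n\ge2$, an *$n$-braid* consists of vertex-disjoint paths $P_1,\dots,P_n$ in $\mathcal H$, with $P_i$ going from $A_i$ to $B_i$, such that:

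1. $A_1,\dots,A_n$ lie outside $\mathbb X$ and are pairwise joined by bidirected edges;
2. for $i<n$, the path $P_i$ meets $\mathbb X$, and $B_i$ is a parent of every $A_j$;
3. $B_n\in\mathbb Y$.

**Theorem 2 (Lower bound).** If $\mathcal H$ contains an $n$-braid, the order is at least $n$. Indeed, there are two $(n-1)$-world equivalent compatible stable models in which the outcome $B_n$ has mean zero, and a linear policy that makes this mean positive in one model and negative in the other.

**Corollary 1.** Suppose that the children of $\mathbb X$ in $\mathcal H$ are pairwise joined by bidirected edges, and that $\mathcal H$ has a path from $\mathbb X$ to $\mathbb Y$. Then the order is $w$ or $w+1$.

The confounding hypothesis holds whenever the C-DMG excludes no bidirected edge. It also holds if $C_{\mathbb X}$ has a single child cluster after the policy and that cluster carries a bidirected self-loop.

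### 3.3 The exact order: a graphical characterization

**Theorem 3 (Exact order).** Suppose that, in the post-policy C-DMG, every bidirected edge is a self-loop and every cycle other than a self-loop passes through $C_{\mathbb X}$. Then, for all cluster sizes and every outcome, the order equals
$$\max\{1,\max_{\mathbb D}n(\mathbb D)\}.$$

The order is then computable with two maximum flows per cluster. The theorem allows arbitrary feedback and confounding inside each cluster.

**Example 2.** Take the graph $C_{\mathbb W}\rightleftarrows C_{\mathbb X}\to C_{\mathbb Y}$ with both kinds of self-loop on each cluster. This is Figure 2(a) of Ferreira and Assaad [2025b], who derive $\Pr(c_{\mathbb y}\mid do(c_{\mathbb x}))=\Pr(c_{\mathbb y}\mid c_{\mathbb x})$ for all cluster sizes. Let the policy read $\mathbb Z=\mathbb W$, so that it adds no edge to the C-DMG. Theorem 3 gives the following orders.

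| Outcome | Order |
|---|---|
| $C_{\mathbb Y}$ | $\min\{\lvert\mathbb X\rvert,\ \lvert\mathbb W\rvert\}$ |
| $C_{\mathbb W}$ | $\min\{\lvert\mathbb X\rvert+1,\ \lvert\mathbb W\rvert\}$ |

Every positive integer therefore occurs as an order on this one graph, and both values in Corollary 1 are attained.

The same graph shows how large the error can be when too few worlds are available.

**Proposition 1 (Size of the error).** Fix $k\ge1$, and take the graph of Example 2 with outcome $C_{\mathbb W}$.

1. For $|\mathbb X|=k$ and $|\mathbb W|=k+1$, there are two $k$-world equivalent stable models and $c>0$ with the following property. For every small $\lambda>0$, some $\lambda$-Lipschitz policy has effects at total variation distance at least $c\lambda^k$.
2. For every $\eta>0$, there are cluster sizes, two $k$-world equivalent stable models and a policy whose effects are at total variation distance at least $1-\eta$.

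Thus the exponent $k$ in Theorem 1 is optimal, and no fixed number of worlds gives a nontrivial approximation for all cluster sizes.

### 3.4 Hardness with arbitrary cycles

Once cycles may avoid the treatment, no polynomial-time formula can replace that of Theorem 3 unless $\mathrm P=\mathrm{NP}$.

**Theorem 4 (Hardness).** For every $\delta\in(0,1/2)$, it is NP-hard to distinguish instances of order $1$ from instances of order at least $N^{1/2-\delta}$, where $N=|\mathbb V|$. This holds even if the only bidirected edge is a self-loop on the outcome cluster, all clusters other than the treatment and the outcome are singletons, and the policy reads only the existing parents of $C_{\mathbb X}$.

The reduction adapts the grid construction of Guruswami et al. [2003] for disjoint paths.

## 4 Conclusion

The size-free theory of hard macro interventions does not extend to feedback policies. For stable models, a policy effect needs at most $w+1$ counterfactual worlds, and it can need exactly that many.

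These results have three limitations. First, the order is a worst-case notion. Our witnesses ignore some permitted edges and are acyclic until the policy is applied, so we say nothing about generic identifiability when existing feedback is known to be active. Second, we give no exact formula under general confounding between clusters. Third, the upper bounds assume smooth contractive mechanisms. Laws of two or more worlds are also not ordinarily observable, so these bounds describe the information that additional assumptions would have to supply.

## A Appendix

### A.1 Additional Notations and Properties

A set *separates* $\mathbb A$ from $\mathbb B$ if it meets every path from $\mathbb A$ to $\mathbb B$ in $\mathcal H$, endpoints included.

**Property 1 (Cuts).** The number $\nu(\mathbb A,\mathbb B)$ is the least size of a set separating $\mathbb A$ from $\mathbb B$. If $\mathbb A$ and $\mathbb B$ are unions of clusters, some least separator is a union of clusters.

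*Proof.* The first claim is Menger's theorem. For the second, take a separator $\mathbb K$ and keep only the clusters wholly inside it. Suppose a path from $\mathbb A$ to $\mathbb B$ avoided these clusters. Its projection contains a path of clusters from $\mathbb A$ to $\mathbb B$. Choosing a variable outside $\mathbb K$ in each of them gives a path of $\mathcal H$ that avoids $\mathbb K$, a contradiction. ∎

**Property 2 (Factorization through a cut).** Consider a stable model whose DMG is contained in $\mathcal H$, and let $\mathbb K$ separate $\mathbb A$ from $\mathbb B$. Under $do(\mathbb A=a)$, the value of $\mathbb B$ is a smooth $1$-Lipschitz function of the value of $\mathbb K$. This function depends neither on $a$ nor on the equations of $\mathbb A$.

*Proof.* Let $\mathbb S$ be the set of variables with a path to $\mathbb B$ that avoids $\mathbb K$. Then $\mathbb S$ is disjoint from $\mathbb A$, and $\mathbb S\cup\mathbb K$ contains both $\mathbb B$ and the parents of $\mathbb S$. Solve the equations of $\mathbb S$ in terms of $\mathbb K$. ∎

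The *$k$-point laws* of a random map are the joint laws of its values at $k$ nonrandom points.

**Property 3 (Random contractions).** Fix $\gamma<1$. Consider jointly measurable random maps $(F,T)$, where $F:\mathbb R^m\to\mathbb R^m$ is smooth and $\gamma$-Lipschitz and $T:\mathbb R^m\to\mathbb R^q$ is continuous. Let $x^*$ be the fixed point of $F$.

1. Suppose two such pairs have the same $k$-point laws, and in both the Jacobian $F'$ has rank at most $r$ everywhere. Then the two laws of $T(x^*)$ are within total variation distance
$$\Delta=(1-\gamma)^{-r}\sum_{j\ge k}\binom rj\gamma^j .$$
In particular, they agree if $k\ge r+1$.
2. If $m\ge1$, the $m$-point laws of $F$ determine the law of $x^*$.

*Proof.* The map $G(x)=x-F(x)$ is a bijection by Banach's theorem. The eigenvalues of $F'$ have modulus at most $\gamma$, so $\det G'>0$ and $G$ is a diffeomorphism. Let $\rho_h$ be smooth probability densities whose supports shrink to $0$ as $h\to0$. For bounded continuous $\psi$, a change of variables and bounded convergence give
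$$\mathbb E\,\psi(T(x^*))=\lim_{h\to0}\mathbb E\int\psi(T(x))\,\rho_h(G(x))\det G'(x)\,dx. \tag{1}$$

For part 1, at most $r$ eigenvalues of $F'$ are nonzero. Hence $\det G'\ge(1-\gamma)^r$, and so $\int\rho_h(G(x))\,dx\le(1-\gamma)^{-r}$. All minors of $F'$ are bounded, so Fubini's theorem applies to each term of the expansion
$$\det G'=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\det F'_{JJ}.$$

The minor $\det F'_{JJ}(x)$ is the limit, as $t\to0$, of uniformly bounded determinants of difference quotients. These use only $F(x)$ and $F(x+te_j)$ for $j\in J$. Therefore
$$\mathbb E\big[\psi(T(x))\,\rho_h(G(x))\det F'_{JJ}(x)\big]$$
is determined by the $(|J|+1)$-point laws. The terms with $|J|\le k-1$ thus contribute equally to (1) for the two pairs.

The sum of the principal minors of size $j$ is the $j$-th elementary symmetric function of the eigenvalues. Its modulus is at most $\binom rj\gamma^j$. The remaining terms therefore contribute at most $\Delta\|\psi\|_\infty$ for each pair, which proves part 1.

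For part 2, apply (1) with $T(x)=x$ and with $\psi$ smooth and compactly supported. The function $\eta_h(s)=\int_{-\infty}^{s_1}\rho_h(t,s_2,\dots,s_m)\,dt$ is bounded, and
$$\rho_h(G)\,dG_1\wedge\dots\wedge dG_m=d\big(\eta_h(G)\,dG_2\wedge\dots\wedge dG_m\big).$$
By Stokes' theorem, the integral in (1) equals
$$-\int\eta_h(G)\,\det(\nabla\psi,\nabla G_2,\dots,\nabla G_m)\,dx .$$
This integrand is bounded and vanishes outside the support of $\psi$.

Fix $x$ with $\nabla\psi(x)\ne0$, and take a nonrandom orthonormal basis $b_1,\dots,b_m$ with $b_1$ parallel to $\nabla\psi(x)$. Up to a nonrandom sign, the determinant is $\|\nabla\psi(x)\|_2\det(\partial_{b_j}G_i)_{2\le i,j\le m}$. Its difference quotients use $F$ only at the $m$ points $x,x+tb_2,\dots,x+tb_m$. The $m$-point laws therefore determine the expected integrand, and hence $\mathbb E\,\psi(x^*)$. ∎

We use the following theorem [Perfect, 1968; Mason, 1972]. In a finite directed graph with a fixed vertex set $\mathbb A$, the sets of end vertices of families of vertex-disjoint paths starting in $\mathbb A$ are the independent sets of a matroid.

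**Property 4 (Finding a braid).** Let $\mathbb A$ be a set of variables outside $\mathbb X$, pairwise joined by bidirected edges, with a path to $\mathbb Y$. Let $\mathbb B$ be disjoint from $\mathbb A$, with each variable of $\mathbb B$ a parent of each variable of $\mathbb A$. Suppose every path from $\mathbb A$ to $\mathbb B$ meets $\mathbb X$. Put
$$n=\min\{\nu(\mathbb A,\mathbb B)+1,\ \nu(\mathbb A,\mathbb B\cup\mathbb Y)\}.$$
If $n\ge2$, then $\mathcal H$ contains an $n$-braid.

*Proof.* Let $a=\nu(\mathbb A,\mathbb B)$, and let $I\subseteq\mathbb B$ be an independent set of size $a$ in the matroid above.

If $\nu(\mathbb A,\mathbb B\cup\mathbb Y)>a$, then $n=a+1$ and $I$ can be augmented by an element of $\mathbb B\cup\mathbb Y$. By the maximality of $I$, this element lies in $\mathbb Y$.

Otherwise $n=a$. Take $Y\in\mathbb Y$ reachable from $\mathbb A$, and augment the independent set $\{Y\}$ by $a-1$ elements of $I$.

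In both cases there are $n$ disjoint paths from $\mathbb A$, of which $n-1$ end in $\mathbb B$ and the last ends in $\mathbb Y$. They form a braid. ∎

**Property 5 (Unconfounded loops).** If no cycle of $\mathcal H$ contains both a variable of $\mathbb X$ and an endpoint of a bidirected edge, the order is one.

*Proof.* Let $\varphi_V$ be the density of the noise of $V$, and put $J_{VU}=\partial_Uf_V$. Changing variables conditionally on $\mathbb L$ shows that a stable model has the continuous density
$$p(v)=\mathbb E\Big[\det(I-J)\prod_V\varphi_V(v_V-f_V)\Big], \tag{2}$$
where $f$ and $J$ are evaluated at $(v,\mathbb L)$. Apply this to $\mathcal M^\pi$.

The Leibniz formula writes $\det(I-J)$ as a sum over families of disjoint cycles. Each cycle contributes minus the product of $J$ along its edges. Group the families by the subfamily $\Gamma$ of cycles that meet $\mathbb X$. With $\mathbb S$ the set of variables lying neither in $\mathbb X$ nor on $\Gamma$, this gives
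$$\det(I-J)=\sum_\Gamma(-1)^{|\Gamma|}\det(I-J_{\mathbb S\mathbb S})\prod_{(U\to V)\in\Gamma}J_{VU}.$$

By hypothesis, the variables on $\Gamma$ share no latent variable with any other variable. The expectation of each term in (2) therefore splits into three kinds of factors.

- The variables of $\mathbb X$ give a factor that depends only on the policy.
- An edge $U\to V$ of $\Gamma$ with $V\notin\mathbb X$ gives
$$\mathbb E[\varphi_V(v_V-f_V)\,\partial_Uf_V]=-\partial_{v_U}\Pr\big(V\le v_V\mid do(v_{\mathbb V\setminus\{V\}})\big).$$
- The set $\mathbb S$ gives the density $p(v_{\mathbb S}\mid do(v_{\mathbb V\setminus\mathbb S}))$, by (2) for the intervened model.

All these factors are determined by the policy and the one-world laws. ∎

### A.2 Proof of Theorem 1

*Part 1.* Let $T(x)$ be the solution under $do(\mathbb X=x)$, and put $F(x)=\pi(T_{\mathbb Z}(x))+\varepsilon'$. Then $F$ is $\gamma$-Lipschitz, and the solution of $\mathcal M^\pi$ is $T(x^*)$. By Properties 1 and 2, $T_{\mathbb Z}$ factors smoothly through $\mathbb R^w$, so $F'$ has rank at most $w$. Since $\varepsilon'$ is independent of the model, the $k$-world laws determine the $k$-point laws of $(F,T)$. Property 3(1) gives the claim.

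*Part 2.* Let $k=\max\{1,\max_{\mathbb D}n(\mathbb D)\}$. Take two $k$-world equivalent compatible stable models, and fix a policy. After the policy, distinct districts use independent latent variables and noises. We may therefore form hybrid models in which each district takes its equations and its randomness from either model. Every hybrid is stable, and its DMG is contained in $\mathcal H$. It suffices to show that exchanging one district $\mathbb D$ preserves the law of $\mathbb Y$.

If $\mathbb D$ has no path to $\mathbb Y$, this is immediate. Otherwise write $\mathbb B=Pa(\mathbb D)$, and let $g(b)$ be the solution of the equations of $\mathbb D$ when $\mathbb B=b$. This is the value of $\mathbb D$ under an intervention on $\mathbb V\setminus\mathbb D$, so the two versions of $g$ have the same $k$-point laws. Both versions are contractions.

Condition on all randomness outside $\mathbb D$. The solution $S(d)$ under $do(\mathbb D=d)$ is then a nonrandom smooth $1$-Lipschitz map, common to the two hybrids. Since $k\ge n(\mathbb D)$, one of two cases holds.

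*Case $k\ge\nu(\mathbb D,\mathbb B)+1$.* The equilibrium value of $\mathbb B$ is the fixed point $b^*$ of $F=S_{\mathbb B}\circ g$. The outcome is $T(b^*)$, where $T=S_{\mathbb Y}\circ g$. By Properties 1 and 2, $F'$ has rank at most $\nu(\mathbb D,\mathbb B)$. Property 3(1) shows that the two laws of $\mathbb Y$ agree.

*Case $k\ge\nu(\mathbb D,\mathbb B\cup\mathbb Y)$.* Take a least separator $\mathbb K$ of $\mathbb D$ from $\mathbb B\cup\mathbb Y$, so that $1\le|\mathbb K|\le k$. Property 2 gives $S_{\mathbb B}=\Psi_{\mathbb B}\circ S_{\mathbb K}$ and $S_{\mathbb Y}=\Psi_{\mathbb Y}\circ S_{\mathbb K}$, with $\Psi$ nonrandom and common to the two hybrids. The equilibrium value of $\mathbb K$ is the fixed point of the contraction $S_{\mathbb K}\circ g\circ\Psi_{\mathbb B}$ on $\mathbb R^{|\mathbb K|}$. By Property 3(2), it has the same law in both hybrids. So does $\mathbb Y=\Psi_{\mathbb Y}(\mathbb K)$.

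Integrating over the randomness outside $\mathbb D$ completes the proof. ∎

### A.3 Proof of Theorem 2

*The models.* Fix an $n$-braid and put $\alpha=1/(2n)$. For $s=\pm1$, define $\mathcal M_s$ as follows, with standard Gaussian noises. A latent matrix $O$ is uniform on the orthogonal $n\times n$ matrices of determinant $s$, and
$$(A_1,\dots,A_n)^\top:=\alpha\,O\,(B_1,\dots,B_{n-1},1)^\top+\varepsilon_A .$$
Every other variable on the braid and outside $\mathbb X$ equals half its predecessor on its path, plus its noise. All remaining variables, including those of $\mathbb X$, equal their noises.

The rows of $\alpha O$ have $\ell^1$ norm at most $1/2$, so both models are stable. They are compatible by conditions 1 and 2 of Definition 5. They are acyclic, because each $P_i$ with $i<n$ is cut at a variable of $\mathbb X$.

*Equivalence.* Fix $n-1$ hard interventions and condition on all Gaussian noises. Following $P_i$ backwards from $B_i$, for $i<n$, one reaches $\mathbb X$ before $A_i$. Hence in world $j$ the vector $\xi_j=(B_1,\dots,B_{n-1},1)^\top$ does not depend on $O$. All variables of that world are functions of the noises, the intervention and $O\xi_j$.

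The vectors $\xi_1,\dots,\xi_{n-1}$ lie in a hyperplane of $\mathbb R^n$. Let $R$ be the reflection in that hyperplane. The map $O\mapsto OR$ exchanges the two laws of $O$ and preserves every $O\xi_j$. The models are therefore $(n-1)$-world equivalent.

Negating two rows of $O$ preserves its law, so $\mathbb E[O]=0$ in both models. It follows that every variable has observational mean zero.

*The policy.* Let $0<\lambda\le1/2$. For $i<n$, the first variable of $\mathbb X$ on $P_i$ is set to $\lambda$ times its predecessor. Every other variable of $\mathbb X$ on the braid is set to half its predecessor, and $\pi$ vanishes on the rest of $\mathbb X$. These predecessors lie in $\mathbb Z$, so this defines a policy.

After the policy, $B_i=\lambda d_iA_i$ for $i<n$ and $B_n=d_nA_n$, up to centered noise independent of $O$. The constants $d_i\in(0,1]$ do not depend on $\lambda$. Put $\Lambda=\operatorname{diag}(d_1,\dots,d_{n-1},0)$. The conditional mean $m=\mathbb E[A\mid O]$ satisfies $m=\alpha O(\lambda\Lambda m+e_n)$. Therefore
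$$m_n=\alpha\sum_{t\ge0}(\alpha\lambda)^t\sum_{i_1,\dots,i_t<n}d_{i_1}\cdots d_{i_t}\,O_{ni_1}O_{i_1i_2}\cdots O_{i_tn}. \tag{3}$$
The series converges uniformly in $O$, and its inner sum for $t=0$ is $O_{nn}$.

Let $\mu_s(\lambda)$ be the mean of $m_n$ in $\mathcal M_s^\pi$. Negating the last column of $O$ exchanges the two models and negates (3). Hence $\mu_{-1}=-\mu_{+1}$, and
$$\mu_{+1}=\mathbb E_{\mathrm{Haar}}[m_n\det O],$$
where the expectation is over the whole orthogonal group.

A monomial that omits some column of $O$ contributes zero to this expectation, as one sees by negating that column. This removes all terms with $t<n-1$. For $t=n-1$ it leaves the $(n-1)!$ terms in which $(i_1,\dots,i_t)$ is a permutation of $1,\dots,n-1$. Each of them contains a monomial $\prod_iO_{i\sigma(i)}$ with $\sigma$ an $n$-cycle.

Permuting columns shows that $\mathbb E_{\mathrm{Haar}}[\det O\prod_iO_{i\sigma(i)}]=\kappa\operatorname{sgn}\sigma$ for a constant $\kappa$. Multiplying by $\operatorname{sgn}\sigma$ and summing over all permutations gives $n!\,\kappa=\mathbb E_{\mathrm{Haar}}[(\det O)^2]=1$. Consequently
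$$\mu_{+1}(\lambda)=\frac{(-1)^{n-1}\alpha^n\,d_1\cdots d_{n-1}}{n}\,\lambda^{n-1}+\mathcal O(\lambda^n). \tag{4}$$
For small $\lambda>0$, the post-policy means $d_n\mu_{\pm1}$ of $B_n$ are nonzero and opposite. ∎

### A.4 Proof of Corollary 1

The upper bound is Theorem 1, and the lower bound is trivial if $w\le1$. Suppose $w\ge2$, and let $\mathbb A$ be the set of children of $\mathbb X$ in $\mathcal H$. Every variable of $\mathbb X$ is a parent of all of $\mathbb A$ and a child of all of $\mathbb Z$.

Take $w$ disjoint paths from $\mathbb X$ to $\mathbb Z$, and move the first vertex of each path to its end. This gives $w$ disjoint paths from $\mathbb A$ to $\mathbb X$. In particular $\mathbb A$ has a path to $\mathbb X$, and hence to $\mathbb Y$. Property 4 with $\mathbb B=\mathbb X$ gives an $n$-braid with $n\ge w$, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 3

The upper bound is Theorem 1(2). For the lower bound, consider a district $\mathbb D$ with $n(\mathbb D)\ge2$. It has at least two variables, so it is a cluster $C$ with a bidirected self-loop.

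Each variable of $Pa(\mathbb D)$ is a parent of every variable of $\mathbb D$. A path from $\mathbb D$ to $Pa(\mathbb D)$ projects to a walk from $C$ to a parent cluster $C'\ne C$. This walk contains a path, which the edge $C'\to C$ closes into a cycle. By hypothesis the cycle passes through $C_{\mathbb X}$, so the original path meets $\mathbb X$.

Property 4 with $\mathbb A=\mathbb D$ and $\mathbb B=Pa(\mathbb D)$ now gives an $n(\mathbb D)$-braid. Theorem 2 concludes the proof. ∎

### A.6 Proof of Proposition 1

*Part 1.* Take $n=k+1$ and the braid with $P_i=(W_i\to X_i)$ for $i\le k$ and $P_n=(W_n)$. The policy of Section A.3 is then $\lambda$-Lipschitz. Given $O$, the variable $W_n$ is Gaussian with mean $m_n$, and its variance $\tau^2$ does not involve the last column of $O$. So the two post-policy laws of $W_n$ are reflections of each other.

Their total variation distance is therefore at least $|h(t,\lambda)|$ for every $t$, where
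$$h(t,\lambda)=\mathbb E_{s=1}[\sin(tW_n)]=\mathbb E_{s=1}\big[\sin(tm_n)\,e^{-t^2\tau^2/2}\big].$$
The function $h$ is analytic near $(0,0)$, and $\partial_th(0,\lambda)=\mu_{+1}(\lambda)$. By (4), the coefficient of $\lambda^k$ in $h(t,\cdot)$ is nonzero for some small $t$. For this $t$, we have $|h(t,\lambda)|\ge c\lambda^k$ for all small $\lambda>0$.

*Part 2.* Fix $\lambda$ with $\mu_{+1}(\lambda)\ne0$. Put $r$ independent copies of the preceding construction in the same clusters. The two product models remain $k$-world equivalent. After the policy, the average of the $r$ copies of $W_n$ tends in probability to $\mu_{+1}$ in one model and to $-\mu_{+1}$ in the other. The total variation distance therefore tends to $1$ as $r\to\infty$. ∎

### A.7 Proof of Theorem 4

Given a directed graph $K$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [Fortune et al., 1980].

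Put $m=|K|^{\lceil1/\delta\rceil}$, and arrange $m^2$ copies of $K$ in a square grid, with every vertex a singleton cluster. Join $t_1$ of each copy to $s_1$ of the copy on its right, and $t_2$ of each copy to $s_2$ of the copy above it. Add a treatment cluster of size $m$, and an outcome cluster of size $m+1$ with a bidirected self-loop. Then add edges:

- from $C_{\mathbb X}$ to $s_1$ in each copy of the left column;
- from $t_1$ in each copy of the right column to $C_{\mathbb Y}$;
- from $C_{\mathbb Y}$ to $s_2$ in each copy of the bottom row;
- from $t_2$ in each copy of the top row to $C_{\mathbb X}$.

The policy reads the parents of $C_{\mathbb X}$. The construction has polynomial size, with $N=m^2|K|+2m+1\le2m^{2+\delta}$ variables. Since $m^\delta\ge|K|\ge4$, we have $N^{1/2-\delta}\le m$.

*Suppose the two disjoint paths exist in $K$.* Using them in every copy gives $m$ row paths and $m$ column paths, all disjoint. For $i\le m$, let $P_i$ start at $Y_i$, climb column $i$, visit $X_i$ and cross row $i$. Let $P_{m+1}$ be the single vertex $Y_{m+1}$. These paths form an $(m+1)$-braid, so the order is at least $m+1$ by Theorem 2.

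*Suppose they do not exist.* Assume that a cycle of $\mathcal H$ meets both $\mathbb X$ and $\mathbb Y$. It then contains two vertex-disjoint paths inside the grid, one from the left side to the right side and one from the bottom to the top. Both move only rightwards and upwards between copies, so each visits a copy at most once.

In a copy that both visit, they use different entrances and different exits. They cannot both go straight, since this would give the two forbidden paths in $K$. Hence one turns from $s_1$ to $t_2$ and the other from $s_2$ to $t_1$. Rounding these turns yields two disjoint curves in a square, one joining left to right and the other joining bottom to top. This is impossible.

No cycle of $\mathcal H$ therefore meets both $\mathbb X$ and $\mathbb Y$. All bidirected edges lie within $\mathbb Y$, so Property 5 shows that the order is $1$. ∎
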